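# Navigation Among Unknown Separated Convex Obstacles in High Dimensions: A Sharp Mean-Width Law and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a spherical robot of radius $r$ must travel to reach a target at distance $L$ among unknown compact convex obstacles in $\mathbb R^n$. The obstacles are at least $2(r+\delta)$ apart, lie at least $r+\delta$ from the target, and have mean width at most a known number $W$. Their number and shapes are otherwise arbitrary. We give a sensor-based hybrid feedback that draws one random vector and is safe and convergent for every $n\ge2$.

Let $\mu=1+W/(2r)$ and $0<\varepsilon\le\min\{1,\delta/r\}$, and let $C$ denote a large absolute constant. If $n\ge C\varepsilon^{-4}\mu^2\ln(2\mu/\varepsilon)$, the expected path length is at most $(1+\varepsilon)\big(L+W+(\pi-2)r\big)$. For $\delta\le r$ and $L\ge7r$, two obstacles already force the length $L+W+(\pi-2)r-2\delta$. If only $n\ge C\varepsilon^{-2}\mu\ln(2\mu/\varepsilon)$, the expected length is at most $(1+\varepsilon)L$ plus a term independent of $L$. For $\delta\le r$ and sensing range $2r$, the order $\mu\ln\mu$ in the latter condition cannot be lowered by any strategy.

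## I. Introduction

A robot navigating without a map has to avoid obstacles and reach its target, and it should do so by a short path. Feedback designs have mostly addressed the first two requirements. Artificial potentials [1] may create local minima. Navigation functions [2] remove these minima in known sphere worlds. The sensor-based laws in [3] and [5], the latter building on [4], converge from almost all initial positions when the obstacles satisfy a curvature condition. In [7], noise is injected through the control input to obtain global stability in a stochastic sense.

In [6], Sawant, Polushin and Tayebi obtained global convergence among separated convex obstacles of arbitrary shape in $\mathbb R^n$. Their hybrid controller heads for the target and passes each blocking obstacle within a two-dimensional plane. No length estimate is given, and every obstacle encountered may cause a detour comparable to its size.

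Short paths are pursued in [8] and [9] through locally optimal avoidance maneuvers. For the planar Bug algorithms [10], the length is bounded in terms of the sum of the perimeters of the obstacles encountered. In [11] and [12], the authors showed that a deterministic robot without a map can be forced to travel much farther than necessary. Randomization reduces this loss among planar rectangles [13].

A large dimension is usually regarded as a further difficulty. For instance, roadmaps that are complete for general environments need exponentially many samples [14]. The closest result pointing the other way is due to G. Fejes Tóth [15]. In a packing of balls of bounded radii, the relative detour of a shortest path between distant points tends to zero as the dimension grows. That result concerns the existence of paths and is specific to balls.

This paper shows that a large dimension helps for all convex shapes, and that a robot with a short-range sensor can take advantage of it. The results hold in the unbounded workspace $\mathbb R^n$ under the assumptions in the abstract. The main contributions are as follows, with the accuracy $\varepsilon\le\min\{1,\delta/r\}$ held fixed.

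1. *A sharp length law.* When $n$ exceeds a constant multiple of $\mu^2\ln(2\mu)$, the expected length is at most $(1+\varepsilon)(L+W+(\pi-2)r)$. The width of an obstacle is therefore paid once, however many obstacles there are. For $\delta=\varepsilon r$ and $L\ge7r$, this worst-case bound is optimal up to a factor $1+O(\varepsilon)$, even for a robot with a map.

2. *A dimension threshold.* Over long distances, the ratio of expected length to $L$ can be brought down to $1+\varepsilon$ once $n$ exceeds a constant multiple of $\mu\ln(2\mu)$. If instead $\mu\ge25$, $\delta\le r$ and $n\le(\mu\ln\mu)/200$, then every strategy with sensing range $2r$ has a worst-case ratio of at least $c\mu^{1/4}$.

3. *An unbounded gain over deterministic control.* For $\delta\le r$ and sensing range $2r$, every deterministic strategy has a worst-case ratio of at least $W/(32r)$, in every dimension.

4. *Safety and convergence in all dimensions.* These two properties hold for every $n\ge2$ and need no bound on the widths.

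Several ingredients are borrowed. The safety filter is of the type used in [4] and [5]. The planar boundary-following field and the reason it does not vanish come from [6], and the leaving rule follows Bug1 [10]. Routing through a random intermediate location goes back to [16]. The deterministic lower bound is the adversary argument of [11], and the randomized one uses random partitions in the spirit of [18]. The main new step is the estimate, in Lemmas 3–5, of how deeply a Gaussian point can penetrate an arbitrary packing of dilated convex bodies.

The length guarantees are asymptotic in nature. Their constants are large, and they give no useful information for $n=2$ or $n=3$.

Section II collects preliminaries and Section III states the problem. The controller is given in Section IV and analyzed in Section V. Section VI contains the lower bounds, and Section VII concludes. All proofs are in the Appendix.

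## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, the closed ball of radius $\rho$ about $x$ is $\mathcal B_\rho(x)$, and the distance from $x$ to a set $K$ is $d(x,K)$. We write $t_+=\max\{t,0\}$. The last coordinate vector is $\mathbf e_n$. The last coordinate of a point is its *height*, and the other coordinates are *horizontal*. The letters $C$ and $c$ denote positive absolute constants.

### B. Projection on a convex set

Let $K$ be nonempty, compact and convex, and let $\Pi(x,K)$ be its point nearest to $x$. The map $\Pi(\cdot,K)$ is 1-Lipschitz. The function $d(\cdot,K)$ is convex, and outside $K$ it has the locally Lipschitz gradient $\nu(x)=(x-\Pi(x,K))/d(x,K)$. Hence, for $x\notin K$ and all $q$,
$$\nu(x)^\top(q-x)\le d(q,K)-d(x,K).\tag{1}$$

### C. Mean width

Let $u$ be uniform on the unit sphere. The mean width of $K$ is $M(K)=2\,\mathbb E\max_{q\in K}u^\top q$. It satisfies
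$$M(K)\le\operatorname{diam}K\le\sqrt{\pi n/2}\;M(K).\tag{2}$$
The second inequality holds because $K$ contains a segment of length $\operatorname{diam}K$ and $\mathbb E|u_1|\ge\sqrt{2/(\pi n)}$.

### D. Gaussian inequalities

Let $G\sim N(0,I_n/n)$. Then $\mathbb E\|G\|^2=1$. Also $\mathbb P(\|G\|\le1)\ge1/2$, since the median of a chi-square variable is below its mean.

Let $\Phi$ be the standard normal distribution function. For $y\in\mathbb R^n$ and $\rho>0$, put $Y=y+\rho G$ and $\sigma=\rho/\sqrt n$. We use the Gaussian Poincaré and isoperimetric inequalities [17].

- **(G1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(Y)\le\sigma^2$.
- **(G2)** If $A$ is a Borel set with $\mathbb P(Y\in A)\ge\Phi(\alpha)$, then $\mathbb P(d(Y,A)<t)\ge\Phi(\alpha+t/\sigma)$ for all $t>0$.

## III. Problem Formulation

A *world* is a finite family of nonempty compact convex obstacles $\mathcal O_i\subset\mathbb R^n$, $n\ge2$, with union $\mathcal O$. The robot is a ball whose radius $r>0$ includes any desired safety distance. Its center obeys $\dot x=u$ and must remain in the free space
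$$\mathcal X=\{x: d(x,\mathcal O)\ge r\}.$$
The target is the origin, the initial position is $x_0\in\mathcal X$, and $L=\|x_0\|$.

**Assumption 1.** For a known $\delta>0$, one has $d(\mathcal O_i,\mathcal O_j)\ge2(r+\delta)$ for all $i\ne j$, and $d(0,\mathcal O)\ge r+\delta$.

The first condition is the separation hypothesis of [6]. The next assumption is used only for length estimates.

**Assumption 2.** For a known $W\ge0$, one has $M(\mathcal O_i)\le W$ for all $i$.

A world that satisfies both assumptions is *admissible*. We write $w=W/2$ and $\mu=1+w/r$.

The robot measures its position and, near an obstacle, the closest obstacle point. The task is to keep $x$ in $\mathcal X$, to steer it to the origin, and to make the expected length $\mathbb E\Lambda$ of its path small. The world is arbitrary but fixed before the robot makes its random choice. Expectations refer only to that choice.

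The lower bounds apply to a broad class of methods. A *strategy* assigns, measurably, a 1-Lipschitz path $x:[0,\infty)\to\mathcal X$ from $x_0$ to each random seed, admissible world and initial position. Its cost $\Lambda\in[0,\infty]$ is the first time at which $x=0$. Any trajectory of a feedback law fits this description after parametrization by arc length, and $\Lambda$ is then its length up to the target.

A strategy is *local with range $R_s$* if the following holds for each seed and initial position. Whenever two worlds have the same obstacle points within distance $R_s$ of the path $x([0,t])$ produced in one of them, the two paths coincide on $[0,t]$. No limit is placed on memory or computation.

## IV. Hybrid Control for Obstacle Avoidance

The robot tracks a reference route that leaves $x_0$ in a random direction, runs parallel to the segment from $x_0$ to the target, and returns to the target. This route may enter the dilated obstacles. Shallow entries are absorbed by a safety filter, and deep ones are resolved by a planar maneuver.

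In this section, in the lemmas and in the Appendix, lengths are scaled so that $r=1$. Fix $0<\varepsilon\le\min\{1,\delta\}$ and a *lift* $h\ge0$, and set
$$\theta=\varepsilon/8,\qquad \zeta=\theta^2/4 .$$

### A. Reference route

Suppose $L>\delta$, and let $g(\ell)=\min\{\ell,L-\ell,1\}$. In the $(\ell,\rho)$-plane, consider the curve that goes vertically from $(0,0)$ to $(0,h)$, follows the graph
$$\rho=h+\sqrt{1-(1-g(\ell))^2},\qquad 0\le\ell\le L,$$
and goes vertically from $(L,h)$ to $(L,0)$. The graph consists of two arcs of the unit circles centered at $(1,h)$ and $(L-1,h)$. When $L>2$, the arcs are joined by a straight *plateau* on which $\rho=h+1$.

Replace each arc by an inscribed polygon whose sides subtend angles of at most $\theta$. Let $(\ell(s),\rho(s))$, $0\le s\le T$, parametrize the resulting curve by arc length. Since $\arccos(1-t)-t$ increases on $[0,1]$,
$$T\le L+2h+\pi-2.\tag{3}$$

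Draw a vector $a$ from the law of $G$ conditioned on $\|G\|\le1$. Almost surely $a$ and $x_0$ are linearly independent. The reference route is
$$p(s)=y(s)+\rho(s)\,a,\qquad y(s)=\big(1-\ell(s)/L\big)x_0.\tag{4}$$
It is a simple polygonal path from $x_0$ to $0$ in the plane $\mathcal P=\operatorname{span}\{x_0,a\}$. Let $p'$ be its right derivative. The vector $a$ is symmetric and $\|a\|\le1$, so
$$\|p'(s)\|\le\sqrt2,\qquad \mathbb E\|p'(s)\|^2\le1.\tag{5}$$

Both $x_0$ and $0$ are free, so $d(y(s),\mathcal O)\ge1-g(\ell(s))$. Each inscribed polygon stays at distance at least $\cos(\theta/2)\ge1-\zeta$ from the center of its circle. Considering the vertical pieces, the polygons and the plateau in turn gives
$$d(y(s),\mathcal O)^2+(\rho(s)-h)_+^2\ge(1-\zeta)^2,\qquad 0\le s\le T.\tag{6}$$

### B. Hybrid control design

Let $e=p(s)-x$ be the tracking error, and define
$$\eta(x)=\min\big\{1,\ (1+\zeta-d(x,\mathcal O))_+/\zeta\big\}.$$
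Where $\eta>0$, Assumption 1 makes the nearest obstacle unique, and $\nu$ denotes the gradient of the distance to it. Let $P$ be the orthogonal projection on $\mathcal P$, and let $J$ be a rotation of $\mathcal P$ by $\pi/2$. The controller has four modes.

| Mode | $\dot s$ | Control $u$ |
|---|---|---|
| *tracking* | $1$ | $v+\eta\,(-\nu^\top v)_+\,\nu$, where $v=p'(s)+4e$ |
| *offset* | $1$ | $p'(s)$ |
| *boundary* | $0$ | $JP\nu/\Vert P\nu\Vert$ |
| *terminal* | $0$ | $-x$ |

### C. Switching logic

If $L\le\delta$, the robot starts in the terminal mode. Otherwise it starts in the tracking mode with $s=0$. Switches take priority over flows and are tested in the order listed.

1. *Tracking to terminal.* Switch when $s=T$.
2. *Tracking to offset.* Switch when $\|e\|=\theta$ and $e^\top(p'(s)-u)\ge0$. Store $s_0=s$ and $e_0=e$.
3. *Offset to tracking.* Switch when $s\ge s_0+\zeta$.
4. *Offset to boundary.* Switch when $d(x,\mathcal O)=1$ and $\nu^\top p'(s)<0$. Store the current position as the hit point.
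5. *Boundary to offset.* Make one full lap back to the hit point, recording the largest $\bar s$ for which the point $p(\bar s)-e_0$ was visited. Continue to that point, set $s=\bar s$, and switch.

The motion between a switch of type 2 and the next switch of type 3 is called a *recovery*.

**Remark 1.** The controller reads only obstacle points within distance $1+\zeta$, so it is local with range $2r$. Unlike the controller in [6], it needs its internal state to be initialized as prescribed. Measurements and switching tests are taken to be exact, and robustness to noise is not claimed.

## V. Stability and Length Analysis

Define the set of parameters at which the route penetrates deeply:
$$\mathcal S=\{s\in[0,T]: d(p(s),\mathcal O)<1-3\zeta\}.$$
The first lemma shows that only these parameters can cause a recovery.

**Lemma 1.** Let Assumption 1 hold. If the condition of switch 2 holds at some $x\in\mathcal X$ and $s_0<T$, then $s_0+\zeta<T$ and $[s_0,s_0+\zeta]\subset\mathcal S$.

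*Proof.* See Appendix A.

**Theorem 1.** Let Assumption 1 hold. For every $n\ge2$, $h\ge0$ and $x_0\in\mathcal X$, and, when $L>\delta$, for every $a$ with $\|a\|\le1$ that is linearly independent of $x_0$:

i) the closed-loop solution exists for all time and remains in $\mathcal X$;

ii) the number of switches is finite;

iii) $x$ converges to the origin, and $\|x\|$ is nonincreasing if $L\le\delta$.

*Proof.* See Appendix B.

The next lemma reduces the length estimate to a question about a single random point.

**Lemma 2.** Under Assumptions 1 and 2, if $L>\delta$, then
$$\mathbb E\Lambda\le(1+4\theta)T+\theta+\frac{19\mu\sqrt n}{\zeta}\int_0^T\mathbb P(s\in\mathcal S)\,ds.\tag{7}$$

*Proof.* See Appendix C.

Let $Y=y+\rho G$ and $\sigma=\rho/\sqrt n$, as in Section II-D. The following lemma explains why the mean width appears. The part of a random displacement that exceeds $w$ acts like a displacement perpendicular to the whole obstacle.

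**Lemma 3.** Let $K$ be nonempty, compact and convex with $M(K)\le2w$, and put $D=\sqrt{d(y,K)^2+(\rho-w)_+^2}$. Then, for all $z>0$,
$$\mathbb P\big(d(Y,K)<D-(2+z)\sigma\big)\le\Phi(-z).$$

*Proof.* See Appendix D.

A union bound over the obstacles would depend on their number. The next lemma uses their disjointness to avoid this.

**Lemma 4.** Let Assumption 1 hold and let $\beta\ge0$. Suppose that $\mathbb P(d(Y,\mathcal O_i)<1)\le\Phi(-\beta)$ for every $i$ in an index set $I$. Then, for $0<t<1$,
$$\mathbb P\big(d(Y,\mathcal O_i)<1-t\text{ for some }i\in I\big)\le\exp\Big(-\frac{\beta t}{\sigma}-\frac{t^2}{2\sigma^2}\Big).$$

*Proof.* See Appendix E.

**Lemma 5.** Let Assumptions 1 and 2 hold.

a) If $h=w$ and $n\ge4\mu^2/\zeta^2$, then $\mathbb P(s\in\mathcal S)\le4\exp\big(-\zeta^2n/(2\mu^2)\big)$ for every $s\in[0,T]$.

b) If $h=2\mu-1$ and $n\ge64$, then $\mathbb P(s\in\mathcal S)\le2\exp\big(-3\zeta n/(8\mu)\big)$ for every $s$ on the plateau.

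*Proof.* See Appendix F.

The two main upper bounds are stated in the original units.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $0<\varepsilon\le\min\{1,\delta/r\}$, and use the lift $h=W/2$. If
$$n\ge C\varepsilon^{-4}\mu^2\ln(2\mu/\varepsilon),$$
then, from every $x_0\in\mathcal X$,
$$\mathbb E\Lambda\le(1+\varepsilon)\big(L+W+(\pi-2)r\big).$$

**Theorem 3.** Let Assumptions 1 and 2 hold, let $0<\varepsilon\le\min\{1,\delta/r\}$, and use the lift $h=W+r$. If
$$n\ge C\varepsilon^{-2}\mu\ln(2\mu/\varepsilon),$$
then, from every $x_0\in\mathcal X$,
$$\mathbb E\Lambda\le(1+\varepsilon)L+C\varepsilon^{-2}\mu^2\sqrt n\;r.$$

*Proof.* Both theorems are proved in Appendix G.

**Remark 2.** In the setting of Theorem 2, with $r=1$, Lemmas 1 and 5 bound the expected number of recoveries by $4T\zeta^{-1}\exp(-\zeta^2n/(2\mu^2))$. Thus, for fixed $L$, $W$ and $\varepsilon$, the probability of ever following a boundary is exponentially small in $n$. No curvature condition is involved.

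## VI. Lower Bounds

Throughout this section, $\delta\le r\le R_s$. The first result shows that the additive terms in Theorem 2 are the right ones. It also shows that a local strategy must pay about $W$ even in some worlds that contain a much shorter path.

**Theorem 4.**

i) For every $n\ge2$ and $L\ge7r$, there are an admissible world with two obstacles and a start at distance $L$ from which every safe path to the target has length at least
$$L+W+(\pi-2)r-2\delta.$$

ii) Let $W>0$, $0<\varepsilon<1$ and $n\ge1+4\varepsilon^{-4}$. For every local strategy with range $R_s$, there are an admissible world with one obstacle and a start such that $\mathbb E\Lambda\ge(1-\varepsilon)W$, although a safe path of length at most $\varepsilon W+8R_s$ exists.

*Proof.* See Appendix H.

Let $V(L)$ be the infimum, over local strategies with range $2r$, of the supremum of $\mathbb E\Lambda$ over admissible worlds and starts at distance $L$. Take $\delta=\varepsilon r$, $L\ge7r$, and $n$ as in Theorem 2. Theorems 2 and 4 then give
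$$1-\varepsilon\le\frac{V(L)}{L+W+(\pi-2)r}\le1+\varepsilon .$$

The second result shows that both a large dimension and randomization are necessary.

**Theorem 5.** Let $n\ge2$ and $L=4R_s(N+1)$, where $N$ is any positive integer. Consider any local strategy with range $R_s$, started at $L\mathbf e_n$.

i) If $W\ge24R_s$, there is an admissible world in which
$$\frac{\mathbb E\Lambda}{L}\ge\frac{W}{448R_s\sqrt n}\exp\Big(-\frac{24nR_s}{W}\Big).\tag{8}$$
In particular, the ratio is at least $c\mu^{1/4}$ when $R_s=2r$, $\mu\ge25$ and $n\le(\mu\ln\mu)/200$.

ii) If the strategy is deterministic, there is an admissible world in which $\Lambda/L\ge W/(16R_s)$.

*Proof.* See Appendix I.

Fix $\varepsilon\le\delta/r$ and the range $2r$, and let $\mu$ be large. By Theorems 3 and 5, the least dimension in which the long-distance ratio $1+\varepsilon$ can be guaranteed has order $\mu\ln\mu$.

## VII. Conclusion

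In sufficiently high dimension, a robot with a short-range sensor can cross any number of separated convex obstacles at nearly the expected cost that two flat discs impose on a robot with a map. That cost is $L+W+(\pi-2)r$. For fixed accuracy, the dimension at which long trips become nearly straight has order $\mu\ln\mu$.

The exact additive law is proved here only from dimension of order $\mu^2\ln\mu$ upward, and its validity between the two scales remains open. Bounded workspaces, an unknown width bound and measurement noise are also not treated.

## Appendix

### A. Proof of Lemma 1

Write $u=v+\lambda\nu$, where $0\le\lambda\le\|v\|\le\sqrt2+4\theta\le2$. Then $p'-u=-4e-\lambda\nu$, and the switching condition reads
$$0\le-4\theta^2-\lambda e^\top\nu .$$
Hence $\lambda>0$ and $e^\top\nu\le-2\theta^2=-8\zeta$. Since $\lambda>0$, the distance $d=d(x,\mathcal O)$ lies in $[1,1+\zeta)$.

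The point $q=x-d\nu$ belongs to $\mathcal O$, and
$$\|p(s_0)-q\|^2=d^2+2d\,e^\top\nu+\theta^2\le d^2-16d\zeta+4\zeta\le(d-6\zeta)^2.$$
Thus $d(p(s_0),\mathcal O)\le1-5\zeta$. By (5), $d(p(s),\mathcal O)<1-3\zeta$ for $s_0\le s\le\min\{s_0+\zeta,T\}$. The point $p(T)=0$ is free, so $s_0+\zeta<T$. ∎

### B. Proof of Theorem 1

The ball $\mathcal B_\delta(0)$ lies in $\mathcal X$, which settles the case $L\le\delta$. Suppose $L>\delta$.

*Tracking mode.* On each side of the route, the vector field is locally Lipschitz on $\{d(x,\mathcal O)>0\}$. Where $d(x,\mathcal O)\le1$, one has $\eta=1$ and $\nu^\top u\ge0$. Hence $\mathcal X$ is invariant.

The mode is entered with $\|e\|\le\theta$. The right derivative of $\|e\|^2/2$ is $e^\top(p'-u)$, which is right-continuous. Consequently, if the condition of switch 2 is ever met, there is a first time at which it is met, and $\|e\|\le\theta$ until then.

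*Offset mode.* The robot follows the shifted route $p(s)-e_0$. By (1), a segment that starts where $d(x,\mathcal O_i)=1$ can enter $\{d(\cdot,\mathcal O_i)<1\}$ only if its direction has a negative inner product with $\nu$. In that case it enters immediately. Switch 4 therefore occurs exactly when continuing would be unsafe.

*Boundary mode.* At the hit point, the shifted route enters $\{d(\cdot,\mathcal O_i)<1\}$. So the plane $\mathcal P-e_0$ contains a point $q$ with $d(q,\mathcal O_i)<1$. At every point $x$ of this plane with $d(x,\mathcal O_i)=1$, inequality (1) gives $\nu^\top(q-x)<0$, and hence $P\nu\ne0$.

These points form a closed convex $C^1$ curve, which lies in $\mathcal X$ by Assumption 1. The control is a locally Lipschitz unit tangent field of this curve, so each lap takes finite time.

The shifted route ends at $-e_0$, and $d(-e_0,\mathcal O)\ge1+\delta-\theta>1$. Its last point in $\{d(\cdot,\mathcal O_i)\le1\}$ therefore lies on the curve. This is the point recorded by rule 5, and $s<\bar s<T$. After the switch, $e=e_0$ again, and the shifted route does not return to this dilated obstacle.

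*Termination.* All hit points in one recovery have parameters in $[s_0,s_0+\zeta]$, so they are within $\sqrt2\,\zeta<2\delta$ of each other. Distinct dilated obstacles are at least $2\delta$ apart. Hence each recovery uses the boundary mode at most once.

Each recovery increases $s$ by at least $\zeta$, and $s$ never decreases, so there are finitely many switches. By Lemma 1 and the inequality $\bar s<T$, the value $s=T$ is reached in the tracking mode. At that moment $\|x\|=\|e\|\le\theta<\delta$. The terminal mode then brings $x$ safely to the origin. ∎

### C. Proof of Lemma 2

In the tracking mode, the filter only shrinks one orthogonal component of $v$. Thus $\|u\|\le\|v\|\le\|p'\|+4\theta$. The same bound holds in the offset mode. Together these two modes contribute at most $\int_0^T\|p'\|\,ds+4\theta T$ to the length. The terminal mode contributes at most $\theta$.

By (2), each dilated obstacle has diameter at most $w\sqrt{2\pi n}+2\le3\mu\sqrt n$. The perimeter of a planar convex set is at most $\pi$ times its diameter. One use of the boundary mode takes at most two laps, so it costs at most $6\pi\mu\sqrt n\le19\mu\sqrt n$.

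The intervals $[s_0,s_0+\zeta)$ of different recoveries are disjoint, and they lie in $\mathcal S$ by Lemma 1. The number of recoveries is therefore at most $|\mathcal S|/\zeta$, where $|\mathcal S|$ is the Lebesgue measure of $\mathcal S$. Taking expectations and using (5) proves (7). ∎

### D. Proof of Lemma 3

Let $q=\Pi(Y,K)$ and $\bar q=\mathbb Eq$. By convexity, $\bar q\in K$. Write
$$Y-q=(y-\bar q)+Z,\qquad Z=\rho G-(q-\bar q).$$
Since $\mathbb EZ=0$,
$$\mathbb E\,d(Y,K)^2=\|y-\bar q\|^2+\mathbb E\|Z\|^2\ge d(y,K)^2+\mathbb E\|Z\|^2.$$

The norm and the direction of $G$ are independent, so
$$\mathbb E\,G^\top q\le\mathbb E\max_{k\in K}G^\top k=\tfrac12M(K)\,\mathbb E\|G\|\le w.$$
Hence $\mathbb E\,G^\top Z\ge\rho-w$. Since $\mathbb E\|G\|^2=1$, the Cauchy–Schwarz inequality gives $\mathbb E\|Z\|^2\ge(\rho-w)_+^2$.

The variable $f=d(Y,K)$ thus satisfies $\mathbb Ef^2\ge D^2$. By (G1), its standard deviation is at most $\sigma$, so $\mathbb Ef\ge D-\sigma$. A median lies within one standard deviation of the mean. Therefore the set
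$$A=\{x:d(x,K)\ge D-2\sigma\}$$
has probability at least $1/2$. By (G2), $d(Y,A)<z\sigma$ with probability at least $\Phi(z)$. On that event, $f\ge D-(2+z)\sigma$. ∎

### E. Proof of Lemma 4

Let $U_i=\{d(\cdot,\mathcal O_i)<1\}$ and $A_i=\{d(\cdot,\mathcal O_i)<1-t\}$. Write $\mathbb P(Y\in U_i)=\Phi(-\beta_i)$, so that $\beta_i\ge\beta$, and put $z=t/\sigma$. The open $t$-neighborhood of $A_i$ lies in $U_i$. By (G2),
$$\mathbb P(Y\in A_i)\le\Phi(-\beta_i-z)=\int_{\beta_i}^\infty\frac{e^{-(\tau+z)^2/2}}{\sqrt{2\pi}}\,d\tau\le e^{-\beta z-z^2/2}\;\mathbb P(Y\in U_i).$$
The sets $U_i$ are disjoint, so their probabilities sum to at most one. Summing over $i\in I$ proves the claim. ∎

### F. Proof of Lemma 5

Fix $s$, and write $y=y(s)$ and $\rho=\rho(s)$. If $\rho=0$, then $p(s)$ is an endpoint of the route and is free. Suppose $\rho>0$. Conditioning on $\|G\|\le1$ at most doubles probabilities, so
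$$\mathbb P(s\in\mathcal S)\le2\,\mathbb P\big(d(Y,\mathcal O)<1-3\zeta\big).$$

a) Here $\rho\le\mu$, so $\sigma\le\mu/\sqrt n\le\zeta/2$. Let $I$ index the obstacles with $d(y,\mathcal O_i)\ge1$. For $i\in I$, the open convex set $U_i$ misses $y$. It therefore lies in a half-space whose boundary passes through $y$, and has probability at most $1/2$. Lemma 4, with $\beta=0$ and $t=3\zeta$, bounds the total contribution of these obstacles by $e^{-9\zeta^2/(2\sigma^2)}$.

At most one obstacle $K$ is not indexed by $I$. By (6) with $h=w$, it has $D\ge1-\zeta$. Apply Lemma 3 with $z=\zeta/\sigma$. Since $(2+z)\sigma\le2\zeta$, this obstacle contributes at most $\Phi(-z)\le e^{-\zeta^2/(2\sigma^2)}$. Adding the two contributions proves a).

b) Here $\rho=2\mu$ and $\sigma=2\mu/\sqrt n$. Every obstacle has $D\ge\rho-w=\mu+1$. Take $z=\sqrt n/2-2$, so that $(2+z)\sigma=\mu$ and $z\ge\sqrt n/4$. Lemma 3 gives
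$$\mathbb P\big(d(Y,\mathcal O_i)<1\big)\le\Phi(-\sqrt n/4)\quad\text{for all } i.$$
Lemma 4, with $\beta=\sqrt n/4$ and $t=3\zeta$, proves b). ∎

### G. Proofs of Theorems 2 and 3

If $L\le\delta$, then $\Lambda=L$. Suppose $L>\delta$. We use the inequality $\sqrt\xi\,e^{-\xi/2}\le e^{-\xi/4}$, valid for $\xi\ge0$.

*Theorem 2.* Put $\xi=\zeta^2n/\mu^2$. Since $\theta=\varepsilon/8$ and $\zeta=\varepsilon^2/256$, a large enough $C$ ensures that
$$\xi\ge4\ln\frac{76\mu^2}{\theta\zeta^2}\ge4.$$
Lemma 5a) then applies, and the last term of (7) is at most
$$76\mu^2\zeta^{-2}\sqrt\xi\,e^{-\xi/2}\,T\le\theta T.$$
By (3), $T\le B:=L+W+\pi-2$, and $B\ge1$. Therefore
$$\mathbb E\Lambda\le(1+5\theta)T+\theta\le(1+6\theta)B\le(1+\varepsilon)B.$$

*Theorem 3.* The lift is $h=2\mu-1$. Put $\xi=3\zeta n/(4\mu)$. A large enough $C$ ensures that $n\ge64$ and
$$\xi\ge4\ln\big(76(\mu/\zeta)^{3/2}/\theta\big).$$
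The plateau has length at most $L$. By Lemma 5b), its contribution to the last term of (7) is at most
$$38\mu\sqrt n\,\zeta^{-1}e^{-\xi/2}L\le76(\mu/\zeta)^{3/2}\sqrt\xi\,e^{-\xi/2}L\le\theta L.$$
The remaining parameters have measure at most $2h+\pi\le6\mu$, and there we bound the probability by one. Hence
$$\mathbb E\Lambda\le(1+5\theta)L+6\mu(1+4\theta)+\theta+114\mu^2\sqrt n/\zeta,$$
which implies the stated bound. ∎

### H. Proof of Theorem 4

i) Let $x_0=L\mathbf e_n$. Take two horizontal $(n-1)$-dimensional discs of radius $w$, centered on the vertical axis at heights $1+\delta$ and $L-1$. Since $L\ge7$ and $\delta\le1$, this world is admissible and $x_0$ is free.

Consider a safe path up to its first visit to height $L-1$. Apply the 1-Lipschitz map that sends a point to its horizontal norm and its height relative to the upper disc. The image is a planar path that avoids the interior of the convex set
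$$Q=\{q\in\mathbb R^2:d(q,[-w,w]\times\{0\})\le1\}.$$
It runs from $(0,1)$ to a point $(t,0)$ with $t\ge w+1$. Projecting it on $Q$ gives a path in $\partial Q$ from $(0,1)$ to $(w+1,0)$. Any such path has length at least $w+\pi/2$.

Now consider the part after the last visit to height $1+\delta$. Extend it by the free segment from $0$ to $\delta\mathbf e_n$. The same argument shows that the original part has length at least $w+\pi/2-\delta$. The middle part has length at least $L-2-\delta$. The three bounds sum to $L+W+\pi-2-2\delta$.

ii) Let $x_0=(2+2\delta)\mathbf e_n$, and let $K$ be the horizontal disc of radius $w$ centered at $(1+\delta)\mathbf e_n$. For a horizontal unit vector $b$, set
$$K_b=K\cap\{q:b^\top q\le\varepsilon w+R_s\}.$$
In the world $K_b$, a robot can move $\varepsilon w+R_s+1$ along $b$, descend to height zero, and go straight to the target. This safe path has length at most $\varepsilon W+2R_s+6\le\varepsilon W+8R_s$.

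Fix the seed, and let $x(\cdot)$ be the path in the world $K$. It must reach horizontal norm $w$ and come back, so it does not arrive before time $W$. For a uniformly random $b$,
$$\mathbb E\max_{t\le W}b^\top x(t)\le\int_0^W\mathbb E|b^\top\dot x|\,dt\le\frac{W}{\sqrt{n-1}}.$$
By Markov's inequality, this maximum exceeds $\varepsilon w$ with probability at most $2/(\varepsilon\sqrt{n-1})\le\varepsilon$.

When it does not, $K$ and $K_b$ agree within distance $R_s$ of $x([0,W])$. Locality then gives $\Lambda\ge W$ in the world $K_b$. Averaging over the seed and applying Fubini's theorem yields a fixed $b$ with $\mathbb E\Lambda\ge(1-\varepsilon)W$. ∎

### I. Proof of Theorem 5

Write $R=R_s$ and $k=n-1$. The obstacles lie in horizontal layers at heights $z_j=4Rj$, $1\le j\le N$. Since $4R\ge2(1+\delta)$, the layers are far enough from each other, from the start and from the target. For $0\le j\le N$, let $t_j$ be the first time at which the robot has height $4Rj+2R$. By locality, the path up to $t_j$ depends only on the seed and on the layers above layer $j$. If some $t_j$ is infinite, then $\Lambda=\infty$.

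*Proof of ii).* For $j=N,\dots,1$ in turn, let layer $j$ be one disc of radius $w$ centered directly below $x(t_j)$. Crossing this layer requires a horizontal displacement of at least $w$. Thus $t_{j-1}\ge t_j+w$. Since $L\le8RN$, we obtain $\Lambda\ge Nw\ge LW/(16R)$.

*Proof of i).* Put $\tau=w/(4\sqrt n)$. Since $w\ge12R$, one has $\tau+R\le w$.

**Step 1: a random world.** Let $v_k$ be the volume of the unit ball in $\mathbb R^k$. Independently for each layer, take a Poisson set of sites in $\mathcal B_{N\tau+2w}(0)\subset\mathbb R^k$ with intensity $\kappa=1/(v_kw^k)$. The *plate* of a site $q$ is
$$\{z\in\mathcal B_w(q):\ \mathcal B_{2R}(z)\text{ lies in the closed Voronoi cell of }q\}.$$
Each plate is compact and convex, with diameter at most $W$. Distinct plates are at least $4R$ apart. By (2), the nonempty plates form an admissible world.

**Step 2: a comparison world.** Fix $j$, the seed and the layers above layer $j$. Suppose that $t_j<\infty$ and that $x(t_j)$ has horizontal norm at most $N\tau$.

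Form a comparison world from the upper layers and one disc of radius $w$ at height $z_j$, centered below $x(t_j)$. Let $\Gamma\subset\mathbb R^k$ be the horizontal projection of the path in that world during $[t_j,t_j+\tau]$. The curve $\Gamma$ has length at most $\tau$ and does not depend on the actual layer $j$. During this interval the path stays above height $z_j$, and the disc contains the $R$-neighborhood of $\Gamma$.

Let $E_j$ be the event that some plate of the actual layer $j$ also contains the closed $R$-neighborhood of $\Gamma$. On $E_j$, the two worlds agree within distance $R$ of the comparison path up to time $t_j+\tau$. By locality, $t_{j-1}\ge t_j+\tau$.

**Step 3: the probability of $E_j$.** Define
$$U=\bigcup_{z\in\Gamma}\mathcal B_w(z),\qquad F=\bigcap_{z\in\Gamma}\mathcal B_{w-6R}(z).$$
Then $F\subset U\subset\mathcal B_{N\tau+2w}(0)$. Suppose that $U$ contains exactly one site $q$ and that $q\in F$. Every point within $3R$ of $\Gamma$ is then at distance at most $w-3R$ from $q$, and at distance more than $w-3R$ from all other sites. Thus $E_j$ occurs, and
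$$\mathbb P(E_j)\ge\kappa\operatorname{vol}(F)\,e^{-\kappa\operatorname{vol}(U)}.$$

Translating a ball of radius $\rho$ by a distance $t$ adds, and removes, a volume of at most $t\,v_{k-1}\rho^{k-1}$. Sum this estimate over successively finer partitions of $\Gamma$ and pass to the limit. The union and the intersection of the balls of radius $\rho$ centered on $\Gamma$ then differ in volume from a single ball by at most
$$\tau v_{k-1}\rho^{k-1}\le\frac{\tau\sqrt n}{\rho}\,v_k\rho^k,$$
where we used $v_{k-1}/v_k\le\sqrt n$.

Taking $\rho=w$ gives $\kappa\operatorname{vol}(U)\le5/4$. Taking $\rho=w-6R\ge w/2$ gives
$$\kappa\operatorname{vol}(F)\ge\tfrac12(1-6R/w)^k\ge\tfrac12e^{-12nR/w}.$$
Since $\tfrac12e^{-5/4}>\tfrac17$, the conditional probability of $E_j$ is at least $p_0:=\tfrac17e^{-24nR/W}$.

**Step 4: summing over the layers.** If the supposition in Step 2 fails, then $\Lambda\ge N\tau$ already, and we declare that $E_j$ occurs. In all cases, $\mathbb P(E_j)\ge p_0$ and $\Lambda\ge\tau\sum_{j=1}^N\mathbf 1_{E_j}$. The mean of $\Lambda$ over worlds and seeds is therefore at least $N\tau p_0$, and some fixed world has $\mathbb E\Lambda\ge N\tau p_0$. Dividing by $L\le8RN$ gives (8).

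Finally, let $R=2$, $\mu\ge25$ and $n\le(\mu\ln\mu)/200$. Then $W/R=\mu-1\ge24$, and $24n/(\mu-1)\le(\ln\mu)/8$. The right side of (8) is thus at least a constant times $\mu^{3/8}/\sqrt{\ln\mu}$, which is at least $c\mu^{1/4}$. ∎

## References

[1] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robotics Research*, vol. 5, 1986.

[2] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[3] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robotics Research*, vol. 38, 2019.

[4] S. Berkane, "Navigation in unknown environments using safety velocity cones," arXiv:2007.06649.

[5] L. Smaili and S. Berkane, "Real-time sensor-based feedback control for obstacle avoidance in unknown environments," arXiv:2403.08614.

[6] M. Sawant, I. Polushin and A. Tayebi, "N-dimensional convex obstacle avoidance using hybrid feedback control (extended version)," arXiv:2403.11279.

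[7] K. Elamvazhuthi, "Noise-induced navigation in non-convex domains and compact manifolds," arXiv:2610.10949.

[8] I. Cheniouni, S. Berkane and A. Tayebi, "Safe and quasi-optimal autonomous navigation in environments with convex obstacles," arXiv:2308.13425.

[9] I. Cheniouni, S. Berkane and A. Tayebi, "Hybrid feedback control for global navigation with locally optimal obstacle avoidance in n-dimensional spaces," *IEEE Trans. Control Systems Technology*, 2026.

[10] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, vol. 2, 1987.

[11] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoret. Comput. Sci.*, vol. 84, 1991.

[12] A. Blum, P. Raghavan and B. Schieber, "Navigating in unfamiliar geometric terrain," *SIAM J. Comput.*, vol. 26, 1997.

[13] P. Berman, A. Blum, A. Fiat, H. Karloff, A. Rosén and M. Saks, "Randomized robot navigation algorithms," *Proc. SODA*, 1996.

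[14] M. Tsao, K. Solovey and M. Pavone, "Sample complexity of probabilistic roadmaps via ε-nets," arXiv:1909.06363.

[15] G. Fejes Tóth, "Shortest path avoiding balls," *Studia Sci. Math. Hungar.*, vol. 50, 2013.

[16] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," *Proc. STOC*, 1981.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[18] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," *Proc. FOCS*, 1998.
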